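\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{{\bf Heteroskedastic Preference Optimization:}\\
\emph{Three Responses} Suffice When Every Comparison Has Its Own Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

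\begin{document}
\maketitle

\begin{abstract}
Preference optimization usually assumes that one link function, known or not, converts reward gaps into choice probabilities throughout the data. We remove this assumption. Each prompt comes with a slate of $J$ responses, one random pair is labeled, and the link is an unknown monotone function that may change arbitrarily with the prompt and the slate. We assume that rewards are spread over an interval and that links have positive slope near zero. For $J=2$, the optimal KL-constrained policy is not identified. For every $J\ge3$, we show that the minimax regret from $n$ labels, over policy classes of size $2^d$, is of order $d/n+(d/(nJ^2))^{2/3}$. It is attained by maximizing a within-slate rank statistic. When the link depends on the prompt alone, the slate can be simulated, and ordinary pairwise data yield the known-link rate even if no prompt occurs twice. The upper bound is an oracle inequality. It needs no identification or margin condition on the policy class and allows both the class and the preference model to be misspecified.
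\end{abstract}

\section{Introduction}

Learning from human feedback infers how much better one response is than another from how often it is preferred \citep{christiano,ouyang}. The conversion between the two is a link function, which Direct Preference Optimization takes to be logistic \citep{rafailov}. \citet{kallus} showed that the link can be left unspecified. The data then follow a single-index model, and Semiparametric Preference Optimization (SPO) learns the optimal policy under identification and margin conditions on the policy class.

A single-index model still requires the \emph{same} link in every comparison. Yet judgments of arithmetic are sharper than judgments of poetry, different prompts reach different annotators, and an annotator's sense of scale depends on the responses in view. \citet[Section~9.2]{kallus} considers letting the link vary freely, as in \citet{manski85}, observes that only the signs of reward gaps can then be learned, and doubts that the optimal policy is identified in flexible classes. This suggests that one must either assume homoskedastic noise or give up on reward maximization.

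We show that neither is necessary. What matters is the number of responses that share a link. Let each prompt come with $J$ responses, let each such slate have its own unknown link, and label a single random pair from each slate. Every binary observation then carries its own infinite-dimensional nuisance. Even so, for policy classes of size $2^d$ and $n\ge d$ labels, we prove that
\begin{equation}\label{eq:headline}
\text{minimax regret}\;\asymp\;
\begin{cases}
1, & J=2,\\[2pt]
\dfrac dn+\Big(\dfrac{d}{nJ^2}\Big)^{2/3}, & J\ge3.
\end{cases}
\end{equation}
One additional response, which receives no label, makes the optimal policy learnable. About $(n/d)^{1/4}$ responses are necessary and sufficient to reach the rate $d/n$ of a known link.

\subsubsection*{Summary of contributions}
\begin{itemize}
\item \textbf{Identification from three responses.} A score that nearly always orders adjacent reward gaps correctly is close to an affine function of the reward. We prove this with the optimal order of error and with no condition on the score (Theorem~\ref{thm:rigid}).
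\item \textbf{A learner that needs no common link.} Within-Slate Preference Optimization (WSPO) attains \eqref{eq:headline} without estimating any link (Theorem~\ref{thm:main}). For prompt-dependent links it attains $d/n$ from ordinary pairwise data (Corollary~\ref{cor:pairs}).
\item \textbf{Misspecification.} The population WSPO loss is equivalent to the squared distance to the reward (Theorem~\ref{thm:calib}). This is the kind of calibration property that \citet[Section~9.3]{kallus} identifies as missing, and it yields an oracle inequality for arbitrary classes.
\item \textbf{Matching lower bounds.} The dependence on the sample size, the class complexity, the slate size, the link slope, and the error of the preference model is optimal (Theorem~\ref{thm:lower}).
\end{itemize}

\subsubsection*{Roadmap}
\emph{Section~\ref{sec:model}} presents the model, the target, and the identification theorem. \emph{Section~\ref{sec:wspo}} develops WSPO and its guarantees. \emph{Section~\ref{sec:lower}} gives the lower bounds. \emph{Section~\ref{sec:ext}} treats adaptive links and computation, \emph{Section~\ref{sec:related}} reviews earlier work, and \emph{Section~\ref{sec:concl}} concludes. Appendix~\ref{sec:proofs} contains the proofs.

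\section{Preference Alignment with Slate-Dependent Links}\label{sec:model}

This section defines the target and the data, reduces policy error to an affine-invariant reward error, and explains what a third response reveals.

\subsection{The target policy}

Prompts are drawn as $x\sim P_x$, the reference policy $\piref$ is known, and $r^\star(x,y)$ is the unknown reward. Fix $\kappa>0$. A policy is \emph{feasible} if $\KL(\pi(\cdot\mid x)\|\piref(\cdot\mid x))\le\kappa$ for every $x$. The target $\pi^\star$ is the feasible policy with the largest expected reward, and
\[
\Reg(\pi)=\E_x\big[\E_{y\sim\pi^\star}r^\star(x,y)-\E_{y\sim\pi}r^\star(x,y)\big].
\]
We impose the budget on each prompt, whereas \citet{kallus} imposes it on average. The reason is that a prompt-dependent link absorbs any prompt-dependent rescaling of the reward, so the data cannot say how to move budget between prompts. Our target is invariant to such rescalings, and we normalize $r^\star(x,\cdot)$ to take values in $[0,1]$.

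\begin{assumption}[Spread of rewards]\label{as:rich}
For each $x$, a draw $y\sim\piref(\cdot\mid x)$ can be coupled with a variable $U\in[0,1]$ such that $|r^\star(x,y)-U|\le\tau$ and $U$ has a density between $1/B$ and $B$ on $[0,1]$. Here $\tau\le\tau_0$, a positive constant depending only on $(B,\kappa)$ and specified in Appendix~\ref{app:policy}.
\end{assumption}

The resolution $\tau$ accommodates finite response sets. For continuously distributed rewards with such a density, $\tau=0$. The assumption concerns only the true reward and places no restriction on the policy class.

\subsection{Slates, labels, and links}

A \emph{slate} is $s=(x,y_1,\dots,y_J)$, where the $y_j$ are independent draws from $\piref(\cdot\mid x)$. Independently of $s$, an ordered pair $e=(j,k)$ is drawn uniformly from the $N=J(J-1)$ pairs of distinct indices. The label $z\in\{0,1\}$ records whether $y_j$ is preferred to $y_k$. We observe $n$ independent copies of $(s,e,z)$.

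A \emph{potential} is any measurable real function $h(x,y)$. Write $t_h(e)=h(x,y_j)-h(x,y_k)$ for its gap on the pair $e$, and $t^\star=t_{r^\star}$.

\begin{assumption}[Slate-dependent links]\label{as:link}
There are nondecreasing functions $\Phi_s:[-1,1]\to[0,1]$, measurable in $s$, and constants $\gamma>0$, $\eta\in(0,1]$, $\nu\ge0$ such that
\begin{gather*}
\E\big[\{\PP(z=1\mid s,e)-\Phi_s(t^\star(e))\}^2\big]\le\nu^2,\\
\Phi_s(v)-\Phi_s(u)\ge\gamma(v-u)\quad\text{for all $s$ and all }-\eta\le u\le v\le\eta.
\end{gather*}
\end{assumption}

The model holds exactly when $\nu=0$. Links of different slates need not be related. A link may be asymmetric, may jump, and may be flat outside $[-\eta,\eta]$, so that only near-ties need to be noisy. Some slope is necessary, since noiseless comparisons reveal only a ranking.

\begin{remark}[Random utilities]
Suppose the annotator assigns utility $r^\star(x,y_j)+\epsilon_j$ to response $j$, where the shocks are exchangeable given $s$ and their law depends on $s$ arbitrarily. Then the model holds with $\nu=0$ and $\Phi_s(u)=\PP(\epsilon_2-\epsilon_1\le u\mid s)$. Annotator-specific links are included, because a mixture of links is a link. For $J=2$ and symmetric links, each pair has its own link through $(0,\frac12)$, which is the model of \citet{manski85}.
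\end{remark}

Unless stated otherwise, $C$ denotes a constant that depends only on $(B,\eta,\kappa)$ and may change between occurrences.

\subsection{From a potential to a policy}

A class of policies $\pi_\theta$ induces the class of potentials $h_\theta=\log(\pi_\theta/\piref)$. Write $\tr u=\min\{1,|u|\}$, and note that $\tr{u+v}\le\tr u+\tr v$.

\begin{definition}[Promptwise affine error]
Let $\rho(h)^2=\E_x\rho_x(h)^2$, where
\[
\rho_x(h)^2=\inf_{a>0,\,b\in\R}\E_{y\sim\piref(\cdot\mid x)}\tr{a\,h(x,y)+b-r^\star(x,y)}^2 .
\]
\end{definition}

We do not assume that potentials are bounded, so we clip them before forming a policy. Let $q_1,q_3$ be the first and third quartiles of $h(x,y)$ under $\piref(\cdot\mid x)$. Clip $h(x,\cdot)$ to the interval
\[
[\,q_1-4B(q_3-q_1),\ q_3+4B(q_3-q_1)\,],
\]
and let $\pi_h$ maximize the expected clipped potential among feasible policies. This policy is an exponential tilt of $\piref$, or the zero-temperature limit of such tilts if none exhausts the budget. Forming it requires no labels.

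\begin{theorem}[Affine error controls policy error]\label{thm:policy}
Under Assumption~\ref{as:rich}, there is $\beta_0=\beta_0(B,\kappa)>0$ such that $\pi^\star\propto\piref\exp\{r^\star/\beta(x)\}$ with $\beta(x)\in[\beta_0,1/\kappa]$. For every feasible $\pi$ and every potential $h$,
\[
\beta_0\,\E_x\KL(\pi\|\pi^\star)\le\Reg(\pi),\qquad \Reg(\pi_h)\le C\rho(h)^2 .
\]
\end{theorem}

By Pinsker's inequality, each regret bound below also bounds the mean squared total variation distance to $\pi^\star$.

\subsection{Identification from three responses}

Whatever the link of a slate, a larger gap is preferred at least as often as a smaller one. With two responses, this carries information only about the sign of $r_1-r_2$. With three, it also concerns the sign of $(r_1-r_3)-(r_3-r_2)$, which says on which side of the midpoint of two rewards the third one lies. The next theorem shows that midpoints determine the reward stably.

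\begin{theorem}[Stability of gap orderings]\label{thm:rigid}
Let $U$ be uniform on $[0,1]$, let $V$ be any real random variable on the same space, and let $(U_j,V_j)$ be independent copies of $(U,V)$. Let $\bc=(1,1,-2)$ or $\bc=(1,1,-1,-1)$, write $\bc\cdot\bU=\sum_jc_jU_j$, and put
\[
D=\E\big[\,|\bc\cdot\bU|\;\mathbf 1\{(\bc\cdot\bU)(\bc\cdot\bV)\le0\}\big].
\]
Then, for a universal constant $C_0$,
\[
\inf_{a>0,\,b\in\R}\E\tr{aV+b-U}^2\le C_0D .
\]
\end{theorem}

The variable $V$ may be discrete or heavy-tailed, and it need not be a function of $U$. This generality is what lets us work with arbitrary policy classes.

\section{Policy Optimization by Ranking Within Slates (WSPO)}\label{sec:wspo}

One label cannot estimate a link. It can, however, be compared with the position of the labeled pair among all the pairs of its slate.

\subsection{The WSPO policy learner}

Define the centered rank of a pair within its slate,
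\[
R_h(s,e)=\frac1N\sum_{e'}\sgn\{t_h(e)-t_h(e')\},\qquad\sgn(0)=0 .
\]
Given a finite class $\Hc$ of potentials, WSPO returns $\pi_{\hat h}$, where
\begin{equation}\label{eq:wspo}
\hat h\in\operatorname*{argmax}_{h\in\Hc}\ \frac1n\sum_{i=1}^n(2z_i-1)\,R_h(s_i,e_i).
\end{equation}
The objective has no tuning parameter.

\subsection{Calibration of the population objective}

Put $p_e=\Phi_s(t^\star(e))$ and $\Delta_h(e,e')=t_h(e)-t_h(e')$. Define the population loss
\[
G(h)=\E\big[(2p_e-1)\{R_{r^\star}(s,e)-R_h(s,e)\}\big].
\]
Since $e$ is uniform given $s$ and $\Delta_h$ is antisymmetric,
\[
\E[(2p_e-1)R_h(s,e)\mid s]=\frac1{N^2}\sum_{e,e'}(p_e-p_{e'})\sgn\Delta_h(e,e').
\]
Whenever $p_e-p_{e'}$ is nonzero, it has the sign of $\Delta_{r^\star}(e,e')$. Therefore
\begin{equation}\label{eq:G}
G(h)=\frac1{N^2}\sum_{e,e'}\E\Big[|p_e-p_{e'}|\,\big\{1-\sgn\Delta_{r^\star}(e,e')\,\sgn\Delta_h(e,e')\big\}\Big].
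\end{equation}
Each term is nonnegative on every slate, so variation in the link creates no bias.

\begin{theorem}[Calibration and variance]\label{thm:calib}
Under Assumptions~\ref{as:rich} and~\ref{as:link}, every potential $h$ satisfies the following.
\begin{enumerate}
\item[(a)] $\rho(h)^2\le C\{G(h)/\gamma+\tau^2\}$.
\item[(b)] If all links are $\Gamma$-Lipschitz, then $G(h)\le C\Gamma\rho(h)\{\rho(h)+\tau\}$.
\item[(c)] $\E(R_h-R_{r^\star})^2\le C\big[\{\rho(h)+\tau\}^2+\{\rho(h)+\tau\}/J^2\big]$.
\end{enumerate}
Part (a) requires $J\ge3$. The constants do not depend on $J$.
\end{theorem}

\subsection{Regret guarantees}

Call $\Hc$ \emph{realizable} if it contains a potential $a(x)r^\star(x,y)+b(x)$ with $a(x)>0$. By Theorem~\ref{thm:policy}, this holds with $a(x)\ge\kappa$ whenever the policy class contains $\pi^\star$.

\begin{theorem}[Oracle inequality for WSPO]\label{thm:main}
Suppose Assumptions~\ref{as:rich} and~\ref{as:link} hold and $J\ge3$. Let $\Hc$ be any finite class and $\rho_0=\min_{h\in\Hc}\rho(h)$. If $\Hc$ is realizable, put $A=0$. Otherwise, suppose that all links are $\Gamma$-Lipschitz and put $A=(\Gamma/\gamma)\rho_0(\rho_0+\tau)$. For $\delta\in(0,1/2)$, let
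\[
d=\log\frac{|\Hc|}\delta,\qquad \alpha=\frac{d/n+\nu^2}{\gamma^2}.
\]
Then, with probability at least $1-\delta$,
\[
\Reg(\pi_{\hat h})+\rho(\hat h)^2\le C\Big\{A+\tau^2+\alpha+\Big(\frac{\alpha}{J^2}\Big)^{2/3}\Big\}.
\]
\end{theorem}

The last term is at most $\alpha$ once $J\ge\alpha^{-1/4}$. If the link depends only on the prompt, the learner can reach this regime by generating the rest of the slate itself.

\begin{corollary}[Ordinary pairwise data]\label{cor:pairs}
Suppose each observation consists of a prompt, two independent responses from $\piref$, and a label. Suppose Assumptions~\ref{as:rich} and~\ref{as:link} hold with links $\Phi_x$ that depend only on the prompt. Let $J=\lceil n^{1/4}\rceil+2$. Place each labeled pair at uniformly random positions in a slate, and fill the other positions with fresh draws from $\piref$. Then, with $A$ and $\alpha$ as in Theorem~\ref{thm:main}, with probability at least $1-\delta$,
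\[
\Reg(\pi_{\hat h})\le C\,(A+\tau^2+\alpha).
\]
\end{corollary}

No smoothness or complexity bound is placed on $x\mapsto\Phi_x$.

The oracle inequality also handles infinite classes. Let $N_2(\epsilon,\Hc)$ be the covering number in $L_2(P_x\times\piref)$, and for $p>0$ define
\[
\epsilon_n=\max\big\{n^{-1/(2+p)},\,(nJ^2)^{-1/(3+p)}\big\}.
\]

\begin{corollary}[Nonparametric classes]\label{cor:entropy}
Suppose Assumptions~\ref{as:rich} and~\ref{as:link} hold with $\tau=\nu=0$, $J\ge3$, and $\Gamma$-Lipschitz links. Suppose $\log N_2(\epsilon,\Hc)\le A_0\epsilon^{-p}$ for all $\epsilon>0$, and $\Hc$ is realizable with $a(x)\ge a_0>0$. Then WSPO over a minimal $\epsilon_n$-cover of $\Hc$ satisfies $\E\Reg(\pi_{\hat h})\le C'\epsilon_n^2$, where $C'$ does not depend on $n$ or $J$.
\end{corollary}

\begin{remark}[Why ranks must stay within slates]
The ranking learner RSPO of \citet{kallus} compares pairs across prompts, and it can be inconsistent here. Take $x$ uniform on $\{1,2\}$, $y$ uniform on $[0,1]$, $r^\star=y$, and $\Phi_x(u)=\frac12+xu/4$. The gaps of the potential $xy$ order the label probabilities perfectly, whereas those of $r^\star$ do not. So $xy$ has strictly larger pooled AUC. By dominated convergence, so does $h=x\{y+\lambda y(1-y)\}$ for small $\lambda>0$. Given the class $\{r^\star,h\}$, RSPO eventually selects $h$, whose policy is suboptimal on both prompts.
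\end{remark}

\section{Minimax Lower Bounds}\label{sec:lower}

The two terms in \eqref{eq:headline} have a common source. Two rewards that differ by $\lambda$ can order the gaps of a slate differently only where two gaps lie within about $\lambda$ of each other. Elsewhere, a change of link conceals the difference. The labeled pair is involved in such a near-tie with probability about $\min\{1,J^2\lambda\}$, so a label carries information of order $\gamma^2\lambda^2\min\{1,J^2\lambda\}$. The next theorem makes this precise.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is $c=c(\kappa)>0$ with the following property. Let $n,d\ge1$ and $J\ge2$ be integers, let $\gamma\in(0,1/6]$ and $\nu\ge0$, and put $\alpha=(d/n+\nu^2)/\gamma^2$. There exist $P_x$, $\piref$, and a class $\Hc$ of $2^d$ potentials such that every learner returning a feasible policy $\hat\pi$ has
\[
\sup\,\E\Reg(\hat\pi)\ge
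\begin{cases}
c, & J=2,\\
c\min\{1,\ \alpha+(\alpha/J^2)^{2/3}\}, & J\ge3.
\end{cases}
\]
The supremum is over instances with $r^\star\in\Hc$ that satisfy Assumptions~\ref{as:rich} and~\ref{as:link} with $B=2$, $\tau=0$, $\eta=1$, and symmetric $3\gamma$-Lipschitz links.

The bound $c\min\{1,d/(\gamma^2n)\}$ holds even when there is a single known link. For every $p>0$, there is also a class with $\log N_2(\epsilon,\Hc)\le\epsilon^{-p}$ for which the supremum is at least $c\epsilon_n^2$.
\end{theorem}

Integrating the tail bound of Theorem~\ref{thm:main} and comparing with Theorem~\ref{thm:lower} proves \eqref{eq:headline}, for realizable classes, $\tau=\nu=0$, and fixed $B\ge2$, $\gamma\le1/6$, $\eta$, and $\kappa$.

\section{Extensions}\label{sec:ext}

\subsection{Adaptively chosen links}

Theorem~\ref{thm:main} remains true if an adversary chooses each link after seeing all earlier observations and the current slate. We require that slates and pairs be drawn afresh and that Assumption~\ref{as:link} hold conditionally on the past. Indeed, the bounds of Theorem~\ref{thm:calib} are uniform over links, so they apply to the conditional mean and second moment of each summand. The proof in Appendix~\ref{app:main} then goes through with the martingale form of Bernstein's inequality.

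\subsection{Computation}

Problem~\eqref{eq:wspo} is a binary classification problem with the 0--1 loss, and our guarantees concern its exact solution. An efficient method with the same generality is unlikely, even for linear potentials.

To see this, consider labels $\ell\in\{-1,1\}$ from a halfspace with Massart noise, so that $\E[\ell\mid x]=\mu(x)\sgn(x^\top\theta^\star)$ with $\mu(x)\in[1/3,1]$ and $x^\top\theta^\star\neq0$. Draw responses uniformly on $[0,1]$ and set $z=1$ with probability $\frac12+\frac12\ell(y_j-y_k)$. This is an instance of our model with reward $y$ or $1-y$, link $\frac12+\frac12\mu(x)u$, and realizable class $\{y\,x^\top\theta\}$. A policy whose mean response at $x$ is on the wrong side of $\frac12$ has constant regret at $x$. Hence regret $\epsilon$ gives a classifier that disagrees with the halfspace with probability $O(\epsilon)$. \citet{dkmr} rule out such learning in polynomial time, assuming subexponential hardness of Learning with Errors.

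\section{Related Literature}\label{sec:related}

\paragraph*{Preference optimization.}
The closest work is \citet{kallus}. From it we take the policy-learning viewpoint, the use of an affine-invariant error, the comparison of pairs with pairs, and the observation that additivity of gaps leads to a functional equation. Its rates assume a common link, realizability, and a margin condition on the class. In return, it covers general $f$-divergences and an average budget. \citet{zhang} and \citet{yamasaki} also study a common unknown link. \citet{cherapanamjeri} show that three-way preference data identify a correlated probit model when pairwise data do not. Their noise is Gaussian and their third alternative enters the feedback, whereas ours is unlabeled. \citet{golz} study annotators with different rewards, while we retain a common reward and vary the noise.

\paragraph*{Econometric choice models.}
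The objective \eqref{eq:wspo} applies the rank estimator of \citet{cavanagh}, a relative of that of \citet{han}, separately within each slate. Removing a unit-specific nuisance by comparisons within the unit is due to \citet{manski87} and \citet{abrevaya}, who use a linear index and at least two outcomes per unit. Using the covariate distribution to avoid estimating a link goes back to \citet{ruud} and \citet{mazhu}. For bounded $J$, our rate is the cube-root rate of \citet{kimpollard}, and \citet{chamberlain} gives a related obstruction to root-$n$ estimation in panels. \citet{liu} recover root-$n$ rates for maximum score under additional conditions. The step from a variance bound to a fast rate follows \citet{mammen} and \citet{clemencon}.

\paragraph*{Measurement and stability.}
That an exact ordering of differences determines utility up to an affine map is classical \citep{debreu}. \citet{gao} proves a related identification result for network formation with an unknown link. \citet{ariascastro} and \citet{ellenberg} give rates for ordinal embedding when all comparisons are correct. Theorem~\ref{thm:rigid} allows an arbitrary set of incorrect comparisons. Lemma~\ref{lem:linear} below is an analogue, for the uniform distribution, of a projection inequality of \citet{johnson}.

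\section{Conclusion}\label{sec:concl}

Learning a reward-maximizing policy from preferences does not require a common link. Three responses per link identify the policy, and about $(n/d)^{1/4}$ responses remove the effect of heteroskedasticity on the rate. For prompt-dependent links, those responses can be generated without further labels. The results are statistical, and we have not optimized their dependence on $B$, $\eta$, and $\kappa$. Finding natural conditions under which within-slate ranking can be optimized efficiently remains open.

\begin{thebibliography}{99}\small
\bibitem[Abrevaya(2000)]{abrevaya} J.~Abrevaya. Rank estimation of a generalized fixed-effects regression model. \emph{J. Econometrics}, 95, 2000.
\bibitem[Arias-Castro(2017)]{ariascastro} E.~Arias-Castro. Some theory for ordinal embedding. \emph{Bernoulli}, 23, 2017.
\bibitem[Cavanagh and Sherman(1998)]{cavanagh} C.~Cavanagh and R.~Sherman. Rank estimators for monotonic index models. \emph{J. Econometrics}, 84, 1998.
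\bibitem[Chamberlain(2010)]{chamberlain} G.~Chamberlain. Binary response models for panel data: Identification and information. \emph{Econometrica}, 78, 2010.
\bibitem[Cherapanamjeri et~al.(2025)]{cherapanamjeri} Y.~Cherapanamjeri, C.~Daskalakis, G.~Farina, and S.~Mohammadpour. Learning correlated reward models: Statistical barriers and opportunities. Preprint, 2025.
\bibitem[Christiano et~al.(2017)]{christiano} P.~Christiano et~al. Deep reinforcement learning from human preferences. \emph{NeurIPS}, 2017.
\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clemencon} S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis. Ranking and empirical minimization of $U$-statistics. \emph{Ann. Statist.}, 36, 2008.
\bibitem[Debreu(1958)]{debreu} G.~Debreu. Stochastic choice and cardinal utility. \emph{Econometrica}, 26, 1958.
\bibitem[Diakonikolas et~al.(2022)]{dkmr} I.~Diakonikolas, D.~Kane, P.~Manurangsi, and L.~Ren. Cryptographic hardness of learning halfspaces with Massart noise. \emph{NeurIPS}, 2022.
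\bibitem[Ellenberg and Jain(2019)]{ellenberg} J.~Ellenberg and L.~Jain. Convergence rates for ordinal embedding. Preprint, 2019.
\bibitem[Gao(2020)]{gao} W.~Y. Gao. Nonparametric identification in index models of link formation. \emph{J. Econometrics}, 215, 2020.
\bibitem[G\"olz et~al.(2025)]{golz} P.~G\"olz, N.~Haghtalab, and K.~Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? Preprint, 2025.
\bibitem[Han(1987)]{han} A.~Han. Non-parametric analysis of a generalized regression model. \emph{J. Econometrics}, 35, 1987.
\bibitem[Johnson and Barron(2004)]{johnson} O.~Johnson and A.~Barron. Fisher information inequalities and the central limit theorem. \emph{Probab. Theory Related Fields}, 129, 2004.
\bibitem[Kallus(2025)]{kallus} N.~Kallus. Semiparametric preference optimization: Your language model is secretly a single-index model. arXiv:2512.21917, 2025.
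\bibitem[Kim and Pollard(1990)]{kimpollard} J.~Kim and D.~Pollard. Cube root asymptotics. \emph{Ann. Statist.}, 18, 1990.
\bibitem[Liu et~al.(2026)]{liu} N.~Liu, Y.~Liu, Y.~Sasaki, and Y.~Wan. Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399, 2026.
\bibitem[Ma and Zhu(2012)]{mazhu} Y.~Ma and L.~Zhu. A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.}, 107, 2012.
\bibitem[Mammen and Tsybakov(1999)]{mammen} E.~Mammen and A.~Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.}, 27, 1999.
\bibitem[Manski(1985)]{manski85} C.~Manski. Semiparametric analysis of discrete response. \emph{J. Econometrics}, 27, 1985.
\bibitem[Manski(1987)]{manski87} C.~Manski. Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica}, 55, 1987.
\bibitem[Ouyang et~al.(2022)]{ouyang} L.~Ouyang et~al. Training language models to follow instructions with human feedback. \emph{NeurIPS}, 2022.
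\bibitem[Rafailov et~al.(2023)]{rafailov} R.~Rafailov et~al. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.
\bibitem[Ruud(1986)]{ruud} P.~Ruud. Consistent estimation of limited dependent variable models despite misspecification of distribution. \emph{J. Econometrics}, 32, 1986.
\bibitem[Yamasaki(2026)]{yamasaki} R.~Yamasaki. Isotonic Bradley--Terry model for paired comparison data. arXiv:2608.02081, 2026.
\bibitem[Zhang and Ying(2025)]{zhang} Q.~Zhang and L.~Ying. Provable reinforcement learning from human feedback with an unknown link function. Preprint, 2025.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

Fix $x$, write $r=r^\star(x,\cdot)$, and let $\Reg_x$ be the regret at $x$. Unsubscripted probabilities and expectations refer to $\piref(\cdot\mid x)$.

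\subsubsection*{Step 1: The optimal policy}
Let $\pi_\beta\propto\piref e^{r/\beta}$. Its density with respect to $\piref$ lies in $[e^{-1/\beta},e^{1/\beta}]$, so $\KL(\pi_\beta\|\piref)\le1/\beta$. Choose $\tau_0\in(0,1/(32B)]$ so that
\[
\tfrac12\log\frac1{5B\tau_0}-\log2>\kappa,\qquad\text{and set}\qquad\beta_0=\frac{2\tau_0}{\log(2B/\tau_0)} .
\]
By Assumption~\ref{as:rich}, $\PP(r\ge1-4\tau_0)\le5B\tau_0$ and $\PP(r\ge1-2\tau_0)\ge\tau_0/B$. The second bound gives
\[
\pi_{\beta_0}(r<1-4\tau_0)\le(B/\tau_0)e^{-2\tau_0/\beta_0}=\tfrac12 .
\]
The first bound and data processing then give $\KL(\pi_{\beta_0}\|\piref)>\kappa$. By continuity, some $\beta\in[\beta_0,1/\kappa]$ has $\KL(\pi_\beta\|\piref)=\kappa$. For this $\beta$ and any feasible $\pi$,
\[
\E_{\pi_\beta}r-\E_\pi r=\beta\KL(\pi\|\pi_\beta)+\beta\{\kappa-\KL(\pi\|\piref)\}.
\]
Hence $\pi^\star=\pi_\beta$, and
\begin{equation}\label{eq:regkl}
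\Reg_x(\pi)\ge\beta_0\KL(\pi\|\pi^\star).
\end{equation}

\subsubsection*{Step 2: Clipping}
Let $u=1/(16B)$, so that $\tau\le u/2$. If $\rho_x(h)\ge u/8$, then $\Reg_x(\pi_h)\le1\le C\rho_x(h)^2$. Otherwise, take any $V=ah+b$ with $a>0$ and $\E\tr{V-r}^2\le u^2/64$. Markov's inequality gives $\PP(|V-U|>u)\le1/16$. The quantile functions therefore satisfy, for $q\in\{1/4,3/4\}$,
\[
Q_U(q-\tfrac1{16})-u\le Q_V(q)\le Q_U(q+\tfrac1{16})+u .
\]
Since $Q_U$ has slope at least $1/B$, both quartiles of $V$ lie in $[0,1]$, and they differ by at least $6/(16B)-2u=1/(4B)$. The clipping interval for $V$ thus contains $[0,1]$ and is contained in $[-4B,1+4B]$. Writing the clipped $V$ as $r+g$, we obtain $|g|\le5B\tr{V-r}$.

\subsubsection*{Step 3: Regret}
Clipping commutes with increasing affine maps, so $\pi_h$ maximizes $\E_\pi(r+g)$ over feasible $\pi$. Thus $\Reg_x(\pi_h)\le\E_{\pi_h}g-\E_{\pi^\star}g$. Put $X=2(g-\E_{\pi^\star}g)/\beta_0$. The Donsker--Varadhan inequality and \eqref{eq:regkl} give
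\[
\frac2{\beta_0}\Reg_x(\pi_h)\le\KL(\pi_h\|\pi^\star)+\log\E_{\pi^\star}e^X\le\frac1{\beta_0}\Reg_x(\pi_h)+C\,\E_{\pi^\star}g^2,
\]
because $X$ is bounded by $C$ and centered under $\pi^\star$. Also, $\E_{\pi^\star}g^2\le e^{1/\beta_0}\E g^2\le C\,\E\tr{V-r}^2$. Take the infimum over $(a,b)$ and average over $x$. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

In this subsection, constants are universal, $\|\cdot\|$ denotes an $L_2$ norm, and notation is local. We start with a linear version of the theorem.

\begin{lemma}\label{lem:linear}
Let $W,W'$ be independent and uniform on a bounded interval. For every square-integrable $f$ and every measurable $g$,
\[
\inf_{a,b\in\R}\E\{f(W)-aW-b\}^2\le C\,\E\{f(W)+f(W')-g(W+W')\}^2 .
\]
\end{lemma}

\begin{proof}
Rescale the interval to $[0,1]$. After absorbing an affine function into $g$, we may assume that $f$ is orthogonal to affine functions. Let $Kf=\E[f(W)\mid W+W']$. The expectation on the right is minimized at $g=2Kf$, where it equals $2\|f\|^2-4\|Kf\|^2$. The operator $K^*K$ has kernel
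\[
\int_{w\vee w'}^{1+w\wedge w'}\frac{ds}{\min\{s,2-s\}}=-\log(w\vee w')-\log(1-w\wedge w'),
\]
which is square-integrable. So $K$ is compact, and the supremum of $\|Kf\|^2$ over unit vectors orthogonal to affine functions is attained.

This supremum is at most $1/2$. If it equaled $1/2$, a maximizer would satisfy $f(w)+f(w')=g(w+w')$ almost everywhere. Applying $\partial_w-\partial_{w'}$ in the sense of distributions would show that $f'$ is constant. Then $f$ would be affine, a contradiction. So the supremum is below $1/2$, which proves the lemma.
\end{proof}

Fix any $\epsilon>2\sqrt D$. It suffices to bound the infimum in the theorem by $C\epsilon^2$. Since $\tr\cdot\le1$, we may assume that $\epsilon$ is below a small universal constant.

\subsubsection*{Step 1: An approximate functional equation}
Let $(S,Z)=(U_1+U_2,V_1+V_2)$. According to the choice of $\bc$, let $(S',Z')$ be $(2U_3,2V_3)$ or $(U_3+U_4,V_3+V_4)$. Define the nondecreasing functions $F(s)=\PP(S'<s)$ and $m(v)=\PP(Z'<v)$. In both cases, $F$ is $1$-Lipschitz, has slope at least $0.4$ on $[0.4,1.6]$, and satisfies $F(u+1)-F(u)\ge1/2$ for $u\in[0,1]$.

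Let $q$ be the probability, given $(S,Z)$, that $(S-S')(Z-Z')\le0$. Then $|F(S)-m(Z)|\le q$. Since $\PP(|S-S'|\le v\mid S,Z)\le2v$, we have
\[
D\ge\E\int_0^{q/2}(q-2v)\,dv=\tfrac14\E q^2,\qquad\text{so}\qquad\|F(S)-m(Z)\|\le\epsilon .
\]

Let $\phi$ be the quantile function of $V$. Enlarging the probability space if necessary, write $V=\phi(W)$ with $W$ uniform on $(0,1)$. Put $g_0(u)=\E F(u+U_2)$ and $g_1(v)=\E m(v+V_2)$. Conditioning on $(U_1,V_1)$ gives $\|g_0(U)-g_1(V)\|\le\epsilon$. The pair $(g_0(W),g_1(V))$ is the monotone coupling of the same two marginals, so $\|g_0(W)-g_1(V)\|\le\epsilon$ as well. Since $g_0'(u)=F(u+1)-F(u)\ge1/2$,
\begin{equation}\label{eq:UW}
\|U-W\|\le4\epsilon .
\end{equation}
For a point $P=(w,w')\in(0,1)^2$, define
\[
T(P)=\phi(w)+\phi(w'),\qquad H(P)=|F(w+w')-m(T(P))| .
\]
By \eqref{eq:UW} and the Lipschitz property of $F$, we have $\|H\|\le9\epsilon$.

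\subsubsection*{Step 2: Removing the unknown function $m$}
Let $L_s=\{(w,s-w)\}\cap(0,1)^2$, equipped with the measure $dw$. Put $\bar H(s)=\int_{L_s}H$, and let
\[
M(s)=\sup_{t>0}\frac1{2t}\int_{s-t}^{s+t}\bar H .
\]
The Cauchy--Schwarz and Hardy--Littlewood inequalities give $\|\bar H\|+\|M\|\le C\epsilon$ in $L_2(\R)$. Let $\omega=\phi(0.9)-\phi(0.1)$.

\emph{Claim.} Suppose $s\in[0.5,1.5]$, $P,P'\in L_s$, and $1000\max\{H(P),H(P'),M(s)\}<t\le0.01$. Then $\omega>0$ and $|T(P)-T(P')|\le40\omega t$.

To prove this, note that $\bar H$ has average at most $4M(s)$ on each of $[s-2t,s-t]$ and $[s+t,s+2t]$. Choose $s_-$ and $s_+$ in these intervals with $\bar H(s_\pm)\le4t/1000$, and put $\ell=s_+-s_-\le4t$. For $w\in I=[s/2-0.1,\,s/2+0.1]$, consider
\[
P_-=(w,\,s_--w)\in L_{s_-},\qquad P_+=(w+\ell,\,s_--w)\in L_{s_+}.
\]
By Markov's inequality, the set of $w\in I$ for which both $H(P_-)$ and $H(P_+)$ are below $t/10$ has measure at least $0.2-0.08=0.12$. The two points share their second coordinate, and $w$ and $w+\ell$ lie in $[0.1,0.9]$. Therefore
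\[
\int_I\{T(P_+)-T(P_-)\}\,dw=\int_I\{\phi(w+\ell)-\phi(w)\}\,dw\le\ell\omega .
\]
The integrand is nonnegative, so some $w$ in that set has $T(P_+)-T(P_-)\le40\omega t$. For this $w$,
\[
m(T(P_+))>F(s+t)-t/10\ge F(s)+0.3t>m(T(P)).
\]
As $m$ is nondecreasing, $T(P_+)>T(P)$. In the same way, $T(P_-)<T(P)$, and both inequalities also hold for $P'$. This proves the claim.

For small $\epsilon$, the hypotheses of the claim hold for some $P=P'$, so $\omega>0$. Rescale $V$ so that $\omega=1$, which changes neither $D$ nor $H$. The claim now implies that, for all $s\in[0.5,1.5]$ and all $P,P'\in L_s$,
\[
\tr{T(P)-T(P')}\le C\{H(P)+H(P')+M(s)\}.
\]
Let $\psi(s)$ be the lower median of $T$ on $L_s$. Given $P\in L_s$, at least half of the points $P'\in L_s$ satisfy $|T(P)-T(P')|\ge|T(P)-\psi(s)|$, and these points have measure at least $1/4$. Averaging over them gives $\tr{T(P)-\psi(s)}\le C\{H(P)+\bar H(s)+M(s)\}$. Hence
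\begin{equation}\label{eq:strip}
\iint_{0.5\le w+w'\le1.5}\tr{\phi(w)+\phi(w')-\psi(w+w')}^2\,dw\,dw'\le C\epsilon^2 .
\end{equation}

\subsubsection*{Step 3: Solving the linear equation}
On $[1/4,3/4]^2$, the values of $T$ lie in an interval of length $2$. Let $\bar\psi$ be the projection of $\psi$ onto that interval. Then $|T-\bar\psi|\le2\tr{T-\psi}$ on this square. By \eqref{eq:strip} and Lemma~\ref{lem:linear}, there are $a,b\in\R$ with
\begin{equation}\label{eq:core}
\int_{1/4}^{3/4}\{\phi(w)-aw-b\}^2\,dw\le C\epsilon^2 .
\end{equation}
For $s\in[0.6,1.4]$, the part of $L_s$ inside this square has measure at least $0.1$. So \eqref{eq:strip} and \eqref{eq:core} give
\begin{equation}\label{eq:psi}
\int_{0.6}^{1.4}\tr{\psi(s)-as-2b}^2\,ds\le C\epsilon^2 .
\end{equation}

Now pair each $w\le1/2$ with $w'\in[0.6,0.75]$, and each $w>1/2$ with $w'\in[0.25,0.4]$. In both cases $s=w+w'\in[0.6,1.4]$, and
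\[
\tr{\phi(w)-aw-b}\le\tr{T(w,w')-\psi(s)}+\tr{\psi(s)-as-2b}+\tr{\phi(w')-aw'-b}.
\]
Squaring, integrating, and using \eqref{eq:strip}--\eqref{eq:psi} yields $\int_0^1\tr{\phi(w)-aw-b}^2dw\le C\epsilon^2$.

In particular, for small $\epsilon$ there are $w_0<0.1$ and $w_1>0.9$ at which $|\phi(w)-aw-b|\le C\epsilon$. Thus $1\le\phi(w_1)-\phi(w_0)\le a(w_1-w_0)+C\epsilon$, which forces $a\ge1/2$. It follows that $\E\tr{(V-b)/a-W}^2\le C\epsilon^2$. Together with \eqref{eq:UW}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:calib}}

We prove each bound conditionally on $x$. Averaging over $x$, with $\E_x\rho_x\le\rho$, then gives the theorem. Let $G_x$ be the conditional version of \eqref{eq:G}. Write $r_j=r^\star(x,y_j)$ and $V_j=h(x,y_j)$, and attach to each $y_j$ its variable $U_j$ from Assumption~\ref{as:rich}, independently across $j$.

For $e\ne e'$ we have $\Delta_{r^\star}(e,e')=\bc\cdot\br$ and $\Delta_h(e,e')=\bc\cdot\bV$, where $\bc$ is a nonzero integer vector with $\sum_jc_j=0$ and $\sum_j|c_j|\le4$.

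\subsubsection*{Step 1: Local affine approximations}
Take any $\epsilon>0$ with $\epsilon^2\ge G_x/\gamma+\tau^2$. For part (a), we must show that $\rho_x\le C\epsilon$. We may assume that $\epsilon$ is small, and in particular that $\tau\le\eta/4$.

If $J=3$, one sixth of the terms in \eqref{eq:G} have $e=(j,k)$ and $e'=(k,l)$ with $l\ne j$, and so have coefficient pattern $(1,1,-2)$. If $J\ge4$, at least one sixth have disjoint $e$ and $e'$, and so have pattern $(1,1,-1,-1)$. Let $\bc$ be the relevant pattern.

Let $K=\lceil4/\eta\rceil$ and $I_l=[(l-1)/K,(l+1)/K]$ for $1\le l<K$. If all the $U_j$ involved lie in $I_l$, then $t^\star(e)$ and $t^\star(e')$ lie in $[-\eta,\eta]$, so $|p_e-p_{e'}|\ge\gamma|\bc\cdot\br|$. If moreover $|\bc\cdot\bU|>8\tau$, then $\bc\cdot\br$ has the sign of $\bc\cdot\bU$ and at least half its magnitude. Finally, $\E[|\bc\cdot\bU|\mathbf 1\{|\bc\cdot\bU|\le8\tau\}]\le128B\tau^2$. Consequently,
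\[
\E\big[|\bc\cdot\bU|\,\mathbf 1\{(\bc\cdot\bU)(\bc\cdot\bV)\le0,\ \text{all $U_j$ involved lie in }I_l\}\big]\le\frac{12G_x}\gamma+128B\tau^2\le C\epsilon^2 .
\]

Consider the law under which $U$ is uniform on $I_l$ and $V$ keeps its conditional law given $U$. On $\{U\in I_l\}$, this law and the original one have densities with respect to each other bounded by $C$. Applying Theorem~\ref{thm:rigid} after rescaling $I_l$ gives an increasing affine map $f_l$ with
\begin{equation}\label{eq:local}
\E\big[\tr{f_l(V)-U}^2\mathbf 1\{U\in I_l\}\big]\le C\epsilon^2 .
\end{equation}

\subsubsection*{Step 2: Joining the local approximations}
The first and last thirds of $I_l\cap I_{l+1}$ each have probability at least $1/(3KB)$. By \eqref{eq:local}, each contains a value $u$ for which some $v$ satisfies $|f_l(v)-u|+|f_{l+1}(v)-u|\le C\epsilon$. So the affine map $f_l\circ f_{l+1}^{-1}$ is within $C\epsilon$ of the identity at two points of $[-1,2]$ that are at least $1/(4K)$ apart. Its slope is therefore within $C\epsilon$ of $1$, and its intercept is within $C\epsilon$ of $0$.

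Composing fewer than $K$ such maps shows that the same holds for $f_1\circ f_l^{-1}$. Hence $|f_1(V)-U|\le2|f_l(V)-U|+C\epsilon$. Summing \eqref{eq:local} over $l$ gives $\E\tr{f_1(V)-U}^2\le C\epsilon^2$. Since $|U-r|\le\tau\le\epsilon$, part (a) follows.

\subsubsection*{Step 3: The reverse inequality}
Fix $a>0$ and $b$, and put $\xi_j=\tr{aV_j+b-r_j}$ and $\zeta_j=\xi_j+\tau$. For any $e\neq e'$ with coefficient vector $\bc$,
\begin{equation}\label{eq:disc}
(\bc\cdot\br)(\bc\cdot\bV)\le0\quad\Longrightarrow\quad|\bc\cdot\br|\le4\xi_i\ \text{ for some $i$ with }c_i\ne0 .
\end{equation}
Indeed, if one of these $\xi_i$ equals $1$, use $|\bc\cdot\br|\le2$. Otherwise, use $|\bc\cdot\br|\le|\sum_jc_j(aV_j+b-r_j)|$.

By Assumption~\ref{as:rich}, $r_j$ falls in any interval of length $v$ with probability at most $B(v+2\tau)$. Thus, whenever $j\ne i$ and $c_j\ne0$,
\begin{equation}\label{eq:anti}
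\PP\big(|\bc\cdot\br|\le4\xi_i\,\big|\,(y_k)_{k\ne j}\big)\le8B\zeta_i .
\end{equation}
Such a $j$ always exists, since $\bc$ has at least two nonzero entries. For Lipschitz links, $|p_e-p_{e'}|\le\Gamma|\bc\cdot\br|$. By \eqref{eq:disc} and \eqref{eq:anti}, each term of $G_x$ is then at most $C\Gamma\,\E[\xi_1\zeta_1]$. Taking the infimum over $(a,b)$ proves part (b).

\subsubsection*{Step 4: The variance}
By exchangeability, we may take $e=(1,2)$. For $e'\ne e$, let $X_{e'}$ indicate that $\Delta_h(e,e')\Delta_{r^\star}(e,e')\le0$. Then
\[
|R_h-R_{r^\star}|\le\frac2N\sum_{e'\ne e}X_{e'}=\frac2N(\Sigma_1+\Sigma_2),
\]
where $\Sigma_1$ collects the at most $4J$ pairs that meet $\{1,2\}$ and $\Sigma_2$ collects the rest. By \eqref{eq:disc} and \eqref{eq:anti}, $\E X_{e'}\le C\E\zeta_1$. Hence $\E\Sigma_1^2\le CJ^2\E\zeta_1$.

Expand $\Sigma_2^2$ as a sum over $(e',e'')$. At most $2J^2$ terms have $e'$ and $e''$ consisting of the same two indices, and these contribute at most $CJ^2\E\zeta_1$. In every other term, each of $e'$ and $e''$ contains an index absent from the other.

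Consider such a term, and let $\bc'$ and $\bc''$ be the two coefficient vectors. If $X_{e'}X_{e''}=1$, then by \eqref{eq:disc} one of the at most six indices $i$ involved satisfies
\[
|\bc'\cdot\br|\le4\xi_i\quad\text{and}\quad|\bc''\cdot\br|\le4\xi_i .
\]
Fix $i$. After exchanging $e'$ and $e''$ if necessary, there is an index $j\ne i$ in $e''$ but not in $e'$. The first inequality does not involve $y_j$, so integrating over $y_j$ bounds the second by \eqref{eq:anti}. Integrating next over $y_1$, or over $y_2$ if $i=1$, bounds the first. Therefore $\E[X_{e'}X_{e''}]\le C\E\zeta_1^2$.

Since $N\ge J^2/2$, we conclude that $\E[(R_h-R_{r^\star})^2\mid x]\le C(\E\zeta_1^2+\E\zeta_1/J^2)$. Taking the infimum over $(a,b)$ proves part (c). \qed

\subsection{Proofs of Theorem~\ref{thm:main} and its corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h_0$ be the realizing potential if $\Hc$ is realizable, and a minimizer of $\rho$ over $\Hc$ otherwise. In the first case, $R_{h_0}=R_{r^\star}$. In the second, Theorem~\ref{thm:calib}(b) applies and $\Gamma\ge\gamma$. Either way,
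\[
G(h_0)\le C\gamma A,\qquad\rho_0^2\le A .
\]
For $h\in\Hc$, define
\[
Z_h=(2z-1)(R_{h_0}-R_h),\qquad\sigma_h^2=\E Z_h^2,\qquad u_h^2=\rho(h)^2+\rho_0^2+\tau^2 .
\]
Theorem~\ref{thm:calib}(c) gives $\sigma_h^2\le C(u_h^2+u_h/J^2)$. Assumption~\ref{as:link} and the Cauchy--Schwarz inequality give $\E Z_h\ge G(h)-G(h_0)-2\nu\sigma_h$.

Since $|Z_h|\le2$, Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, every $h\in\Hc$ satisfies
\[
\frac1n\sum_{i=1}^nZ_{h,i}\ge\E Z_h-\sigma_h\sqrt{\frac{2d}n}-\frac{Cd}n .
\]
The left side is nonpositive at $h=\hat h$. Divide by $\gamma$, and note that $d/(n\gamma)\le\gamma\alpha\le C\alpha$ because $2\gamma\eta\le1$. This gives
\[
G(\hat h)/\gamma\le C\big(A+\sigma_{\hat h}\sqrt\alpha+\alpha\big).
\]
Writing $u=u_{\hat h}$ and applying Theorem~\ref{thm:calib}(a),
\[
u^2\le C\big(A+\tau^2+\alpha+u\sqrt\alpha+\sqrt{u\alpha}/J\big).
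\]
By Young's inequality, the last two terms contribute at most $u^2/2+C\alpha+C(\alpha/J^2)^{2/3}$. This bounds $\rho(\hat h)^2$, and Theorem~\ref{thm:policy} then bounds the regret.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
The completed slate has independent responses from $\piref$, and the labeled positions are uniform and independent of it. So Assumption~\ref{as:link} holds with $\Phi_s=\Phi_x$. Since $J^4\ge n$ and $\alpha\ge1/(Cn)$, we have $(\alpha/J^2)^{2/3}\le C\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
The cover has $\rho_0\le\epsilon_n/a_0$ and log-cardinality at most $A_0\epsilon_n^{-p}$. By the definition of $\epsilon_n$, we have $\epsilon_n^{-p}/n\le\epsilon_n^2$ and $\epsilon_n^{-p}/(nJ^2)\le\epsilon_n^3$. Apply Theorem~\ref{thm:main} and integrate the tail bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

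Here $c>0$ depends only on $\kappa$ and may change between occurrences. Let $x$ be uniform on $\{1,\dots,d\}$ and let $\piref$ be uniform on $[0,1]$. For $\lambda\in(0,1/4]$, define
\[
r^0(y)=y,\qquad r^1(y)=y+\lambda y(1-y).
\]
Both are increasing bijections of $[0,1]$ with derivative in $[3/4,5/4]$, so Assumption~\ref{as:rich} holds with $B=2$ and $\tau=0$. Let $\Hc$ consist of the $2^d$ rewards that use $r^0$ or $r^1$ at each prompt. Write $t^0,t^1$ for the two gaps, so that $|t^1-t^0|\le\lambda/4$.

\subsubsection*{Step 1: The optimal policies are separated}
By Theorem~\ref{thm:policy}, the optimal policies for $r^0$ and $r^1$ have densities at least $e^{-1/\beta_0}$. The difference of their log-densities is a quadratic polynomial whose leading coefficient has magnitude at least $\kappa\lambda$. Since $y^2$ has positive $L_1$ distance from the affine functions, the two policies have total variation distance at least $c\lambda$. By \eqref{eq:regkl} and Pinsker's inequality, the regrets of any feasible $\pi$ under the two rewards satisfy
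\begin{equation}\label{eq:sep}
\Reg_x^0(\pi)+\Reg_x^1(\pi)\ge c\lambda^2 .
\end{equation}

\subsubsection*{Step 2: Two responses}
With $r^0$, always use the link $\Phi^0(u)=\frac12+2\gamma u$. For $J=2$, we have $t^1=\{1+\lambda(1-y_1-y_2)\}t^0$. So with $r^1$, the link
\[
\Phi^1_s(u)=\frac12+\frac{2\gamma u}{1+\lambda(1-y_1-y_2)}
\]
produces exactly the same distribution of data, and its slope lies in $[\gamma,3\gamma]$. Taking $\lambda=1/4$ in \eqref{eq:sep} proves the bound for $J=2$.

\subsubsection*{Step 3: Concealing the difference in a larger slate}
Call a pair $e$ \emph{isolated} if $|t^1(e)-t^1(e')|\ge\lambda$ for all $e'\ne e$. At each isolated pair, set $g_s(t^1(e))=t^0(e)-t^1(e)$. Interpolate linearly and extend by constants, or take $g_s=0$ if no pair is isolated.

The prescribed values have magnitude at most $\lambda/4$, their locations are at least $\lambda$ apart, and reversing a pair negates both. So $g_s$ is odd, $\frac12$-Lipschitz, and bounded by $\lambda/4$. With $r^1$, use the link
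\[
\Phi^1_s(u)=\tfrac12+2\gamma\{u+g_s(u)\}.
\]
It is symmetric, takes values in $[0,1]$, and has slopes in $[\gamma,3\gamma]$.

The resulting label probabilities $p^0$ and $p^1$ agree on isolated pairs and differ by at most $\gamma\lambda$ on the others. For each $e'\ne e$, we have $\PP(|t^1(e)-t^1(e')|<\lambda)\le4\lambda$. A union bound gives
\begin{equation}\label{eq:close}
\E(p^1-p^0)^2\le4\gamma^2\lambda^2\min\{1,J^2\lambda\}.
\end{equation}

\subsubsection*{Step 4: Testing}
Let $\alpha'=\max\{d/n,\nu^2\}/\gamma^2\ge\alpha/2$, and choose
\[
\lambda=\tfrac18\min\big\{1,\ \max\{\sqrt{\alpha'},(\alpha'/J^2)^{1/3}\}\big\}.
\]
The right side of \eqref{eq:close} is then at most $\gamma^2\alpha'/16$.

If $\nu^2\ge d/n$, this is at most $\nu^2$. The data generated by $(r^0,\Phi^0)$ at every prompt then also satisfy Assumption~\ref{as:link} for $(r^1,\Phi^1_s)$. By \eqref{eq:sep}, the worst-case regret is at least $c\lambda^2$.

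If $\nu^2<d/n$, consider two members of $\Hc$ that differ at a single prompt $x$. Since $p^0\in[1/6,5/6]$, the KL divergence between the two label distributions is at most $8(p^1-p^0)^2$. The divergence between the two samples is therefore at most $(n/d)\gamma^2\alpha'/2=1/2$, and their total variation distance is at most $1/2$. By \eqref{eq:sep}, the expected regrets at $x$ under these two instances sum to at least $c\lambda^2/2$. Averaging over $x$ and over $\Hc$, as in Assouad's lemma, again gives worst-case regret at least $c\lambda^2$. This proves the main bound.

For a known link, use $\Phi^0$ with both rewards, so that $|p^1-p^0|\le\gamma\lambda/2$. The same testing argument applies with $\lambda=\frac18\min\{1,\sqrt{d/(\gamma^2n)}\}$.

For the entropy statement, take $d=\lfloor\epsilon_n^{-p}\rfloor$ and $\lambda=\epsilon_n/8$. The class has diameter below $\epsilon_n$ and has $2^d$ elements, so $\log N_2(\epsilon,\Hc)\le\epsilon^{-p}$ for all $\epsilon>0$. By \eqref{eq:close}, the divergence between neighboring instances is at most
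\[
\frac{32n}d\gamma^2\lambda^2\min\{1,J^2\lambda\}\le\gamma^2n\epsilon_n^{2+p}\min\{1,J^2\epsilon_n\}\le\gamma^2\le\frac12 .
\]
The testing argument gives regret at least $c\epsilon_n^2$. \qed

\end{document}
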